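\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\Av}{\operatorname{Av}}
\newcommand{\Pn}{\mathbb P_n}
\newcommand{\cT}{\mathcal T}
\newcommand{\cC}{\mathcal C}
\newcommand{\cU}{\mathcal U}
\newcommand{\cR}{\mathcal R}
\newcommand{\en}{\varepsilon_n}
\begin{document}

\noindent{\large\bf Deep Inference for the Conditional Hazard Function: The Exact Trade-off between Error Rate and Functional Normality over H\"older Classes}

\vspace{.2in}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\noindent{\bf Abstract:}
Suppose that the log conditional hazard of a right-censored survival time is an $\alpha$-H\"older function of time and covariates on $[0,1]^d$. Su, Liu, Yin, Huang and Zhao (2024) bounded the error of a deep likelihood estimator. They also gave a root-$n$ normal expansion for weighted averages of that error, under a rate condition that forces $\alpha>d/2$. We determine exactly which error rates are compatible with this expansion. Let $v_n\to0$. Under conditionally independent censoring, some estimator has squared error $O_p(v_n)$ and admits the expansion, uniformly over the model and over $\beta$-H\"older weights, if and only if
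\[
\alpha>d/4,\qquad v_n\gtrsim n^{-2\alpha/(2\alpha+d)},\qquad v_n\gg n^{d/(2\alpha+2\beta)-1}.
\]
Nothing further is assumed about the covariate or censoring distributions. Our estimator is a bias-corrected ReLU network, tuned with knowledge of the smoothness class, and is not the likelihood maximizer. We also give nonasymptotic bounds that allow the hidden layers to be selected from a finite dictionary.

\section{Introduction}

In a follow-up study, many subjects are still alive when observation ends, so their survival times are right-censored. The Cox (1972) model and the accelerated failure time (AFT) model handle such data by prescribing how the covariates act on the hazard. When no such form can be trusted, one would like to estimate the whole log conditional hazard $g_0(t,x)$ and still draw root-$n$ inference from the estimate.

Deep neural networks (DNNs) are now a common tool for this purpose. Zhong et al.\ (2022) studied a partially linear Cox model, and Ghosal et al.\ (2026) a nonparametric one. Su et al.\ (2024) dropped all structure and maximized the likelihood over a class of ReLU networks. Their Theorem 3.1 bounds the mean squared error by a quantity $\tau_n^2$. Their Theorem 4.1 states that, if $\sqrt n\tau_n^2\to0$, then weighted averages of the error are asymptotically normal for all weights in the H\"older class of $g_0$. With smoothness $\alpha$ and $d-1$ covariates, the minimax squared error is of order $n^{-2\alpha/(2\alpha+d)}$, so no sharpening of $\tau_n$ can take this condition below $\alpha>d/2$. Ben Arie and Gorfine (2025) later obtained minimax rates up to logarithms over composite classes, and root-$n$ inference for a regression coefficient under an assumed score equation. Yan et al.\ (2025) explain why such equations are hard to verify for networks.

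This paper makes three contributions. First, we characterize when an error bound and functional normality can hold together (Theorem \ref{main}). The smoothness needed for normality drops from $d/2$ to $d/4$, and no consistent estimator does better. For weights of smoothness $\beta>d/2$, the same network also attains the minimax rate with no logarithmic factor. For $\beta\le d/2$, normality has an unavoidable price in squared error, which we find exactly. Second, we bound the error and the remainder of the expansion nonasymptotically (Theorems \ref{err} and \ref{rem}). These bounds need neither a covariate density nor a bounded censoring hazard. Third, we allow learned hidden layers. For prespecified weights, this gives normality in index models, including nonparametric AFT models, in cases where no estimator converges at the rate $n^{-1/4}$ (Theorem \ref{index}).

Several of the ideas we use are due to others. For a single nonlinear functional, the threshold $d/4$ goes back to Bickel and Ritov (1988) and Birg\'e and Massart (1995). It is reached in missing data models by higher order influence functions (Robins et al., 2008; Liu et al., 2017); for recent developments, see Zhang et al.\ (2026) and the preprint arXiv:2612.28523. Our correction of the inverse Gram matrix is a ridge version of that of Liu et al.\ (2017), who treat one functional with a fixed basis and a well-conditioned Gram matrix. Bias reduction by Taylor expansion over independent subsamples is developed in Koltchinskii and Li (2023) and Chang and Kuchibhotla (2026), among others. Bickel and Ritov (2003) asked when a rate-optimal estimator can be plugged into many functionals, and showed that the class of functionals cannot be arbitrary. The least squares contrast for hazards appears in Comte et al.\ (2011), and network rates without logarithms for Lipschitz regression in Ou and B\"olcskei (2024). Our lower bounds use random-sign mixtures, as in Ingster and Suslina (2003).

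Section 2 constructs the estimators and Section 3 bounds their error. Section 4 contains the normality results, their converses and an application to testing. Section 5 discusses limitations. All proofs are in the supplementary materials that follow it.

\section{Methodology}
\subsection{Deep Neural Networks}

A ReLU network is a composition of affine maps and the componentwise map $z\mapsto z_+=\max(z,0)$. We write a scalar network as $w^\top\Phi$. The \emph{feature map} $\Phi$, with values in $\mathbb R^K$, is computed by the hidden layers, and $w$ is the output layer. Throughout, $|\cdot|$ is the Euclidean norm of a vector or the operator norm of a matrix. We use a ridge penalty $|w|^2$, so the amount of regularization is set by a bound $|\Phi|^2\le R$.

Our basic feature map on $[0,1]^k$ is a multiscale version of the local Taylor construction of Yarotsky (2017). Fix $\bar\alpha>0$ and consider the functions
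\begin{equation}\label{basis}
\prod_{l=1}^k(1-|2^jz_l-i_l|)_+\,(2^jz_l-i_l)^{m_l},\qquad 0\le j\le J,\quad i\in\{0,\dots,2^j\}^k,\quad \sum_l m_l<\bar\alpha,
\end{equation}
with integers $m_l\ge0$. Take the largest $J$ for which there are at most $K$ of them. The map $\Phi_K$ consists of ReLU approximations of these functions with uniform error $n^{-2}$. It is padded with zeros to length $K$ and multiplied by $\{R/(c\log n)\}^{1/2}$, for a large constant $c$.

\subsection{Estimation}

Let $T$ be a survival time, $C$ a censoring time and $X\in[0,1]^p$ a covariate. Time is scaled so that the study ends at $1$; thus $C\le1$. We observe $n$ independent copies of $Z=(Y,\Delta,X)$, where $Y=\min(T,C)$ and $\Delta=I(T\le C)$. Put $d=p+1$ and $\cU=[0,1]^d$, and let $\lambda_0=e^{g_0}$ be the conditional hazard on $\cU$. Define the exposure and event measures by
\[
\rho(f)=E\int_0^Yf(t,X)\,dt,\qquad \mu(f)=E\{\Delta f(Y,X)\}.
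\]
If $T$ and $C$ are independent given $X$, then $\mu(f)=\rho(f\lambda_0)$.

Fix $\delta\in(0,1)$ and $r=\lceil1/\delta\rceil$. Split the sample into $V=(r+3)^2$ batches of equal size, discarding fewer than $V$ observations. Let $\rho_j$ and $\mu_j$ be the empirical versions of $\rho$ and $\mu$ on batch $j$.

Write $\Av$ for the average over all ordered tuples $(i_1,\dots,i_l)$ of distinct elements of $\{1,\dots,r\}$. For a smooth map $F$, let
\[
\cT_F(y_0,\dots,y_r)=\sum_{l=0}^r\frac1{l!}\Av F^{(l)}(y_0)[y_{i_1}-y_0,\dots,y_{i_l}-y_0].
\]
We need this for the matrix inverse and the logarithm:
\begin{align*}
\cT_{\rm inv}(y)&=\sum_{l=0}^r\Av\,(I-y_0^{-1}y_{i_1})\cdots(I-y_0^{-1}y_{i_l})\,y_0^{-1},\\
\cT_{\log}(y)&=\log y_0-\sum_{l=1}^r\frac1l\Av\,(1-y_{i_1}/y_0)\cdots(1-y_{i_l}/y_0).
\end{align*}
Given a bound $B_0\ge\|g_0\|_\infty$, let $\Psi(y)$ be $\cT_{\log}$ evaluated after clipping each $y_i$ to $[e^{-B_0}/2,2e^{B_0}]$. A \emph{fit} of $\Phi$ uses $r+2$ batches, labelled $0,\dots,r+1$, and is the vector
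\[
\hat w=\cT_{\rm inv}\big(I+\rho_0(\Phi\Phi^\top),\dots,I+\rho_r(\Phi\Phi^\top)\big)\,\mu_{r+1}(\Phi).
\]

Let $\Theta$ be a finite dictionary of measurable feature maps $\cU\to\mathbb R^K$, and let $\bar\Phi:\cU\to\mathbb R^{\bar K}$ be one more. The following three steps use disjoint sets of batches.

\begin{enumerate}
\item \emph{Selection.} For each $\Phi\in\Theta$, compute two fits $\hat w_1,\hat w_2$ on disjoint batches. With one further batch $j$, let $\hat\Phi$ minimize
\[
\hat S(\Phi)=\hat w_1^\top\{I+\rho_j(\Phi\Phi^\top)\}\hat w_2-(\hat w_1+\hat w_2)^\top\mu_j(\Phi).
\]
\item \emph{Logarithm.} Compute $r+1$ new fits $\hat w_0,\dots,\hat w_r$ of $\hat\Phi$ on disjoint batches, and set $\tilde g=\Psi(\hat w_0^\top\hat\Phi,\dots,\hat w_r^\top\hat\Phi)$.
\item \emph{Compression.} With the last $r+2$ batches, set
\[
\hat g=\bar\Phi^\top M\mu_{r+1}(\tilde g\bar\Phi),\qquad M=\cT_{\rm inv}\big(I+\mu_0(\bar\Phi\bar\Phi^\top),\dots,I+\mu_r(\bar\Phi\bar\Phi^\top)\big).
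\]
\end{enumerate}
Repeat these steps for the $V$ cyclic shifts of the batches, and let $\tilde g_n$ and $\hat g_n$ be the averages of the resulting $\tilde g$ and $\hat g$. If $\bar\Phi$ is a ReLU network, so is $\hat g_n$. Step 2 uses many features to remove the bias caused by the logarithm. Step 3 then discards the variance that the weights do not require.

\section{Nonasymptotic Error Bound}

We assume the following.
\begin{itemize}
\item[(C1)] $T$ and $C$ are independent given $X$, and $\|g_0\|_\infty\le B_0$.
\item[(C2)] $\sup_u|\Phi(u)|^2\le R$ for all $\Phi\in\Theta\cup\{\bar\Phi\}$. Moreover $K,\bar K\le R$ and $RH\le n^{1-\delta}$, where $H=\log(n|\Theta|)$.
\end{itemize}
Errors are measured by $\|f\|^2=\rho(f^2)$. Under the conditions of Su et al.\ (2024), this is equivalent to their loss $E\{f^2(T,X)\}$, taken over the study period. Define
\begin{gather*}
A_\Phi(f)=\min_w\big\{\|f-w^\top\Phi\|^2+|w|^2\big\},\\
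\en^2=\min_{\Phi\in\Theta}A_\Phi(\lambda_0)+\frac{H+\sqrt{KH}\,I(|\Theta|>1)}n,\qquad \bar\varepsilon_n^2=\en^2+A_{\bar\Phi}(g_0).
\end{gather*}

\begin{theorem}[Nonasymptotic error bound]\label{err}
Under (C1) and (C2), there is a constant $c$, depending only on $B_0$ and $\delta$, such that $A_{\hat\Phi}(\lambda_0)\le c\en^2$ with probability at least $1-c/n$, and
\[
E\|\tilde g_n-g_0\|^2\le c\,(\en^2+K/n),\qquad E\|\hat g_n-g_0\|^2\le c\,(\bar\varepsilon_n^2+\bar K/n).
\]
\end{theorem}

Selecting the features costs $(H+\sqrt{KH})/n$, which can be far below the cost $K/n$ of fitting them. A term of this form is familiar from adaptive testing (Baraud et al., 2003).

Let $\cC_k^\alpha(B)$ be the H\"older ball on $[0,1]^k$, defined as follows. With $\lfloor\alpha\rfloor$ the largest integer strictly below $\alpha$, the sup-norms of the derivatives of order at most $\lfloor\alpha\rfloor$ and the $(\alpha-\lfloor\alpha\rfloor)$-H\"older constants of those of order $\lfloor\alpha\rfloor$ sum to at most $B$.

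\begin{lemma}\label{feat}
Let $K$ exceed a constant depending on $k$ and $\bar\alpha$, and let $K\log^2n\le R\le n$. Then $\Phi_K$ can be built with depth $O(\log n)$ and $|\Phi_K|^2\le R$. For $0<\varsigma\le\bar\alpha$ and $f\in\cC_k^\varsigma(B)$, there is a $w$ with
\[
\|f-w^\top\Phi_K\|_\infty^2+|w|^2\le c(k,\bar\alpha,\varsigma,B)\,\big(K^{-2\varsigma/k}+R^{-1}\log^2n\big).
\]
\end{lemma}

For $g_0\in\cC_d^\alpha(B_0)$, take $\Theta=\{\Phi_K\}$ and $\bar\Phi=\Phi_K$, with $K\asymp n^{d/(2\alpha+d)}$, $R=n^{1-\delta}/\log n$ and $\delta<\min(2\alpha,d)/(2\alpha+d)$. Then $E\|\hat g_n-g_0\|^2\lesssim n^{-2\alpha/(2\alpha+d)}$ for every $\alpha>0$. The bound of Su et al.\ (2024) has $\lfloor\alpha\rfloor$ in place of $\alpha$ and carries logarithmic factors.

\section{Asymptotic Results}
\subsection{Asymptotic Functional Normality}

Let $\Pn$ be the empirical measure and $\psi(g;Z)[h]=\Delta h(Y,X)-\int_0^Yh(t,X)e^{g(t,X)}dt$. For an estimator $\check g$, put
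\[
\cR(\check g,h)=\mu\{h(\check g-g_0)\}-\Pn\psi(g_0;Z)[h].
\]
The conclusion of Theorem 4.1 of Su et al.\ (2024) is the expansion
\begin{equation}\label{exp}
\sqrt n\,\cR(\check g,h)=o_p(1).
\end{equation}
For a fixed law and weight, it implies that $\sqrt n\,\mu\{h(\check g-g_0)\}$ converges to a centred normal distribution with variance $E\{\psi^2(g_0;Z)[h]\}=\mu(h^2)$. Let
\[
\omega^2(h)=\max_{\Phi\in\Theta}A_\Phi(h),\qquad\bar\omega^2(h)=\omega^2(h)+A_{\bar\Phi}(h).
\]

\begin{theorem}[Remainder bound]\label{rem}
Under (C1) and (C2), there is a constant $c$, depending only on $B_0$ and $\delta$, with the following property. For each measurable $h$ with $\|h\|_\infty\le1$, with probability at least $1-c/n$,
\begin{align*}
|\cR(\tilde g_n,h)|&\le c\,\{\en^2+\en\omega(h)+\sqrt R\,(\log n)/n\},\\
|\cR(\hat g_n,h)|&\le c\,\{\en^2+\bar\varepsilon_n\bar\omega(h)+\sqrt R\,(\log n)/n\}.
\end{align*}
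\end{theorem}

The last term is $o(n^{-1/2})$ by (C2). The variances $K/n$ and $\bar K/n$ do not appear, and this is what removes the condition $\sqrt n\tau_n^2\to0$.

For a class $\mathcal F$, let $\mathcal P(\mathcal F)$ be the set of all laws satisfying (C1) with $g_0\in\mathcal F$. We say that (\ref{exp}) holds \emph{uniformly} over given laws and weights if $\sup_{P,h}P(\sqrt n|\cR(\check g,h)|>\eta)\to0$ for every $\eta>0$. The supremum is outside the probability, and the same estimator must serve all the weights. Uniform $O_p$ and $o_p$ are understood in the same way.

\begin{theorem}[Exact trade-off]\label{main}
Let $\alpha,\beta,B_0>0$ and $0<v_n\to0$. The following are equivalent.
\begin{itemize}
\item[(i)] Some estimator satisfies $\|\check g-g_0\|^2=O_p(v_n)$ and (\ref{exp}), uniformly over $\mathcal P(\cC_d^\alpha(B_0))$ and $h\in\cC_d^\beta(1)$.
\item[(ii)] $\alpha>d/4$, \ $\liminf_n v_n\,n^{2\alpha/(2\alpha+d)}>0$, \ and \ $v_n\,n^{1-d/(2\alpha+2\beta)}\to\infty$.
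\end{itemize}
Under (ii), the ReLU network $\hat g_n$, suitably tuned, satisfies (i) and $\sup_PE\|\hat g_n-g_0\|^2=O(v_n)$. Condition (ii) remains necessary when $X$ is known to be uniform and $C\equiv1$.
\end{theorem}

The setting of Su et al.\ (2024) is $\beta=\alpha$; the radius of the weight class is immaterial, by linearity. There are then three regimes.
\begin{itemize}
\item If $\alpha>d/2$, normality holds together with the exact minimax rate.
\item If $d/4<\alpha\le d/2$, normality is compatible with precisely the rates $v_n\gg n^{d/(4\alpha)-1}$. In particular, it cannot hold uniformly for any rate-optimal estimator.
\item If $\alpha\le d/4$, no uniformly consistent estimator has it uniformly. The proof shows this already for the single weight $h\equiv1$.
\end{itemize}
With five covariates, as in their simulations, the requirement becomes $\alpha>3/2$, whereas their rate condition needs at least $\alpha>3$.

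We next let the hidden layers learn an index. A class $\mathcal M$ of maps $\cU\to[0,1]^k$ has \emph{exponent} $\gamma\ge0$ if, for every $\eta\in(0,1/2)$, it has a sup-norm $\eta$-net of ReLU networks into $[0,1]^k$ whose log-cardinality is at most $c\eta^{-\gamma}\log^c(2/\eta)$. For $k<d$, an example is
\begin{equation}\label{shift}
\Big\{u\mapsto\Big(\frac{u_1+m(u_{k+1},\dots,u_d)}2,u_2,\dots,u_k\Big):\ 0\le m\in\cC_{d-k}^\varsigma(1)\Big\},\qquad\gamma=\frac{d-k}\varsigma.
\end{equation}
To see this, apply Lemma \ref{feat} with $K\asymp\eta^{-\gamma}$ and $R=n$ a large power of $1/\eta$, round $w$, and clip the output. For $k=1$, the resulting model has the form $g_0(t,x)=f(t+m(x))$. This is the log hazard of the log survival time in an AFT model with unknown regression function and unknown error law.

\begin{theorem}[Learned index]\label{index}
Let $\mathcal M$ have exponent $\gamma$, and let $\mathcal F=\{f\circ\phi:f\in\cC_k^\alpha(B_0),\ \phi\in\mathcal M\}$.
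\begin{itemize}
\item[(i)] Suppose that $\max(2,k/\alpha)+\gamma/\min(\alpha,1)<4$. Given finitely many measurable weights bounded by one, there is a dictionary for which $\tilde g_n$ is consistent and satisfies (\ref{exp}) for these weights, uniformly over $\mathcal P(\mathcal F)$.
\item[(ii)] If $\mathcal M$ is the class (\ref{shift}) and $4\alpha<k+\gamma$, then no estimator is consistent and satisfies (\ref{exp}) for $h\equiv1$, uniformly over $\mathcal P(\mathcal F)$.
\end{itemize}
\end{theorem}

For the class (\ref{shift}) with $\gamma/2<\alpha\le1$, the threshold is therefore $\alpha=(k+\gamma)/4$, with the case of equality left open. For example, $k=1$, $\alpha=2/5$ and $\gamma<3/5$ permit normality, although $g_0$ cannot be estimated uniformly faster than $n^{-2/9}$.

\subsection{Hypothesis Testing}

Consider the null hypothesis $g_0=g^*$, for a given bounded $g^*$. Fix a measurable weight $W$ with $\|W\|_\infty\le1$. Let $\tilde g^{(v)}$ be the output of Step 2 in shift $v$, and let $j(v)$ be the last batch of Step 3 in that shift. A cross-fitted version of the one-sample statistic of Su et al.\ (2024) is
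\[
T_W=\frac{\sqrt n}V\sum_{v=1}^V\mu_{j(v)}\{W(\tilde g^{(v)}-g^*)\}.
\]

\begin{corollary}[Distribution of the test statistic]\label{test}
In the setting of Theorem \ref{index}(i), with $W$ among the weights,
\[
T_W=\sqrt n\,\Pn\big[\psi(g_0;Z)[W]+\Delta\,\{W(g_0-g^*)\}(Y,X)\big]+o_p(1).
\]
This covers $g_0\in\cC_d^\alpha(B_0)$ for every $\alpha>d/4$, by taking $\mathcal M$ to consist of the identity.
\end{corollary}

If $\mu(W^2)>0$, then $T_W/\{\Pn(\Delta W^2)\}^{1/2}$ is asymptotically standard normal under the null hypothesis. Under a fixed alternative, $T_W/\sqrt n$ is an asymptotically linear estimator of the effect $\mu\{W(g_0-g^*)\}$, and the test is consistent whenever that effect is nonzero.

\section{Concluding Remarks}

Over H\"older classes, the $n^{-1/4}$ rate is not needed for functional normality of a hazard estimator. What is needed is $\alpha>d/4$ and, for rough weights, a precise amount of undersmoothing.

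Our positive results concern the estimators of Section 2, not the likelihood maximizer. Their tuning uses the smoothness indices and $B_0$. In Theorem \ref{main} the hidden layers are fixed in advance. In Theorem \ref{index} they are found by exhaustive search, and the weights enter as extra features. Outside the range noted after that theorem, we do not claim that its condition is sharp. Finally, the number of batches grows as the thresholds are approached, and we have not studied finite-sample performance.

\appendix
\section*{Supplementary Materials}

\section{Preliminary Lemmas}

In Sections A and B, unspecified constants depend only on $B_0$ and $\delta$. We may assume that $n$ is large. We may also assume that $V$ divides $n$, since discarding fewer than $V$ observations changes $\Pn\psi$ by $O(1/n)$. Let $L$ be either $\log n$ or $H$, and put
\[
s=\sqrt{L/n},\qquad\kappa=\sqrt R\,s .
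\]
By (C2), $\kappa\le n^{-\delta/2}$, $\kappa^r\le s\le\kappa$ and $\sqrt{(K+L)/n}\le2\kappa$; the same holds for $\bar K$.

Write $U\prec U'$ if, for every $q\ge1$, there is a constant $c_q$ with $P(|U|>c_qU')\le c_qe^{-qL}$. This relation is preserved by finite sums and products. A bound proved for a fixed argument also holds, by conditioning, for a random argument independent of the batches involved.

We use two concentration inequalities. First, let $U_1,\dots,U_N$ be i.i.d.\ centred random vectors with $|U_i|\le b$ and $\sup_{|v|=1}E(v^\top U_i)^2\le\sigma^2$. By Bousquet (2002), with probability at least $1-e^{-z}$ their mean has norm at most a universal multiple of $(E|U_1|^2/N)^{1/2}+\sigma(z/N)^{1/2}+bz/N$. Both $\int_0^Yf(t,X)dt$ and $\Delta f(Y,X)$ are bounded by $\|f\|_\infty$ and have second moment $\lesssim\|f\|^2$. Hence, for a fixed vector-valued $F$,
\begin{equation}\label{conc}
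|(\rho_j-\rho)F|+|(\mu_j-\mu)F|\prec\{\rho(|F|^2)/n\}^{1/2}+s\sup_{|v|=1}\|v^\top F\|+s^2\sup_u|F(u)|.
\end{equation}
Second, let $S_1,\dots,S_N$ be i.i.d.\ $K\times K$ matrices with $0\preceq S_i\preceq RI$ and $ES_i\preceq I$. The matrix Bernstein inequality (Tropp, 2012) gives, for their mean $\bar S$,
\begin{equation}\label{mat}
P(|\bar S-ES_1|\ge z)\le2K\exp\{-Nz^2/(2R+2Rz/3)\}.
\end{equation}

\begin{lemma}\label{taylor}
If the multilinear form $F^{(r+1)}$ has norm at most $c$ on the segment from $a$ to $y_0$, then
\[
|\cT_F(y_0,y_1,\dots,y_r)-\cT_F(a,y_1,\dots,y_r)|\le c\,2^r\max_{0\le i\le r}|y_i-a|^{r+1}.
\]
\end{lemma}

\begin{proof}
Differentiate $\cT_F(y,y_1,\dots,y_r)$ in $y$, in a direction $z$. The $l$th term has derivative $t_l-t_{l-1}$, where $t_{-1}=0$ and $t_l=\Av F^{(l+1)}(y)[z,y_{i_1}-y,\dots,y_{i_l}-y]/l!$. The sum telescopes to $t_r$. Now integrate along the segment.
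\end{proof}

Fix a feature map $\Phi$ as in (C2), and call its dimension $K$. Let $(\nu,\nu_j,\nu_j')$ be one of
\[
\text{(I) }(\rho,\rho_j,\mu_j)\text{ with }f=\lambda_0,\qquad\text{(II) }(\mu,\mu_j,f\mu_j),\qquad\text{(III) }(\mu,\mu_j,f\mu).
\]
In (II) and (III), $f$ is a fixed function with $\|f\|_\infty\lesssim1$. In all cases $E\nu_j'=f\nu$, and the norm of $L^2(\nu)$ is equivalent to $\|\cdot\|$. Put $\Gamma=I+\nu(\Phi\Phi^\top)$ and $\varphi=\Gamma^{-1/2}\Phi$. Then $|\varphi|^2\le R$ and $\nu(\varphi\varphi^\top)\preceq I$. In particular, $\|v^\top\varphi\|\lesssim|v|$ and $|\nu(h\varphi)|\lesssim\|h\|$.

For bounded $h$, the vector $w_h=\Gamma^{-1}\nu(h\Phi)$ minimizes $\nu\{(h-w^\top\Phi)^2\}+|w|^2$. Call the minimum $A(h)$, so that $A(h)\lesssim A_\Phi(h)$. Put $h_\Phi=w_h^\top\Phi=\nu(h\varphi)^\top\varphi$ and $A=A(f)$. Then
\begin{equation}\label{ridge}
\nu\{(h-h_\Phi)^2\}\le A(h),\qquad\|h_\Phi\|_\infty^2\le RA(h),\qquad|\nu\{h(f-f_\Phi)\}|\le\sqrt{A(h)A}.
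\end{equation}
For the last bound, the normal equation $\nu\{\Phi(f-f_\Phi)\}=w_f$ gives $\nu\{h(f-f_\Phi)\}=\nu\{(h-h_\Phi)(f-f_\Phi)\}+w_h^\top w_f$, and the Cauchy--Schwarz inequality applies.

\begin{lemma}\label{fit}
Let $M=\cT_{\rm inv}(I+\nu_0(\Phi\Phi^\top),\dots,I+\nu_r(\Phi\Phi^\top))$, $\hat w=M\nu_{r+1}'(\Phi)$ and $\hat f=\hat w^\top\Phi$. Then $\Gamma^{1/2}M\Gamma^{1/2}\prec1$. Moreover $\Gamma^{1/2}(\hat w-w_f)=\zeta+\zeta'$, so that $\hat f=f_\Phi+\varphi^\top(\zeta+\zeta')$, where:
\begin{itemize}
\item[(a)] $G\zeta\prec|G|\sqrt{(m+L)/n}$ for each fixed $m\times K$ matrix $G$;
\item[(b)] $\zeta'\prec\kappa(\sqrt A+s)$;
\item[(c)] for each fixed $h$ with $\|h\|_\infty\le1$, and with $\Lambda(h)=\nu_{r+1}'(h)-r^{-1}\sum_{j=1}^r\nu_j(hf)$,
\[
\nu\{h(\hat f-f)\}-\Lambda(h)\prec(\sqrt A+s)\sqrt{A(h)}+\kappa s.
\]
\end{itemize}
\end{lemma}

\begin{proof}
Let $\theta=\Gamma^{1/2}w_f=\nu(f\varphi)$, so that $|\theta|\lesssim1$. Define
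\begin{align*}
E_j&=(\nu_j-\nu)(\varphi\varphi^\top),& b_j&=\nu_j'(\varphi)-\theta,\\
\xi_j&=(\nu_j-\nu)(f\varphi),&\xi_j'&=(\nu_j-\nu)\{(f_\Phi-f)\varphi\}.
\end{align*}
Then $E_j\theta=\xi_j+\xi_j'$. By (\ref{mat}), $E_j\prec\kappa$. By (\ref{conc}) and (\ref{ridge}),
\begin{equation}\label{pieces}
\begin{split}
|Gb_j|+|G\xi_j|&\prec|G|\sqrt{(m+L)/n},\\
\xi_j'&\prec s\sqrt{RA}+s^2\sqrt R\,(1+\sqrt{RA})\lesssim\kappa(\sqrt A+s).
\end{split}
\end{equation}

The formula for $\cT_{\rm inv}$ shows that $\Gamma^{1/2}M\Gamma^{1/2}=\cT_{\rm inv}(I+E_0,\dots,I+E_r)$. On $\{|y-I|\le1/2\}$, the derivatives of the inverse have bounds that do not depend on the dimension. Lemma \ref{taylor} with $a=I$ therefore gives
\[
\Gamma^{1/2}M\Gamma^{1/2}-I-\sum_{l=1}^r(-1)^l\Av E_{i_1}\cdots E_{i_l}\prec\kappa^{r+1}\le\kappa s.
\]
This proves the first claim. Multiplying by $\theta+b_{r+1}$ gives the decomposition, with
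\begin{align*}
\zeta&=b_{r+1}+\sum_{l=1}^r(-1)^l\Av\big(E_{i_1}\cdots E_{i_l}b_{r+1}+E_{i_1}\cdots E_{i_{l-1}}\xi_{i_l}\big),\\
\zeta'&=\sum_{l=1}^r(-1)^l\Av E_{i_1}\cdots E_{i_{l-1}}\xi_{i_l}'+\zeta'',\qquad\zeta''\prec\kappa s.
\end{align*}
In each product the factors are independent. Conditioning on the matrices and using (\ref{pieces}) proves (a) and (b).

For (c), let $v=\nu(h\varphi)$. Then $\nu\{h(\hat f-f)\}=v^\top\zeta+v^\top\zeta'+\nu\{h(f_\Phi-f)\}$, and (\ref{ridge}) bounds the last term. The terms of $v^\top\zeta$ that contain a matrix $E_j$ are $\prec\kappa s$, by the same conditioning. The remaining terms sum to $\Lambda(h_\Phi)$, and (\ref{conc}) gives $\Lambda(h_\Phi-h)\prec s\sqrt{A(h)}+\kappa s$.

Each product in $v^\top\zeta'$ has the form $(\nu_{i_1}-\nu)(h_\Phi F)$, with $F$ independent of batch $i_1$. Indeed $F=f_\Phi-f$ if $l=1$, and $F=\varphi^\top E_{i_2}\cdots E_{i_{l-1}}\xi'_{i_l}$ if $l\ge2$. In both cases $\|F\|+s\|F\|_\infty\prec\sqrt A+s$. By (\ref{conc}), the product is
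\[
\prec s\|h_\Phi\|_\infty(\sqrt A+s)\le\kappa\sqrt{A(h)}\,(\sqrt A+s).\qedhere
\]
\end{proof}

\section{Proofs of Theorems \ref{err} and \ref{rem}}

We analyse the three steps for one shift and then average.

\paragraph{Selection.}
We show that $A_{\hat\Phi}(\lambda_0)\prec\en^2$. This is trivial if $|\Theta|=1$. Otherwise take $L=H$, fix $\Phi$, and use case (I), so that $A=A_\Phi(\lambda_0)=\|\lambda_0\|^2-|\theta|^2$. Write $\lambda_\Phi$ for $f_\Phi$. Let $z_i=\Gamma^{1/2}\hat w_i-\theta$ for $i=1,2$, and let $z_3=E_j\theta-b_j$. The quantity $S_0=\rho_j(\lambda_0^2)-2\mu_j(\lambda_0)$ does not depend on $\Phi$, and expansion gives
\begin{align*}
\hat S(\Phi)-S_0-A={}&(\rho_j-\rho)(\lambda_\Phi^2-\lambda_0^2)-2(\mu_j-\mu)(\lambda_\Phi-\lambda_0)\\
&+(z_1+z_2)^\top z_3+z_1^\top(I+E_j)z_2 .
\end{align*}
Since $s\|\lambda_\Phi\pm\lambda_0\|_\infty\lesssim s+\kappa\sqrt A$, the first line on the right is $\prec s\sqrt A+\kappa A+s^2$, by (\ref{conc}).

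The vectors $z_1,z_2,z_3$ are independent, and $E_j$ is independent of $(z_1,z_2)$. Each $z_i$ is a sum $\zeta_i+\zeta_i'$ satisfying (a) and (b) of Lemma \ref{fit}; for $z_3=(\xi_j-b_j)+\xi_j'$ this is (\ref{pieces}). Apply (a) with $m=1$, conditionally on the other factor. A product of two unprimed parts is then $\prec s\sqrt{(K+H)/n}$, and a mixed product is $\prec s(\sqrt A+s)$. By (b), a product of two primed parts is $\prec\kappa^2(A+s^2)$.

Since $\kappa\to0$ and $|\Theta|\le e^H$, a union bound now gives the following for each $q$. With probability at least $1-c_qe^{-qH}$,
\[
|\hat S(\Phi)-S_0-A_\Phi(\lambda_0)|\le\tfrac12A_\Phi(\lambda_0)+c_q\sqrt{H(K+H)}/n\qquad\text{for all }\Phi\in\Theta.
\]
Comparing $\hat\Phi$ with a minimizer of $A_\Phi(\lambda_0)$ proves the claim.

\paragraph{Logarithm.}
From now on $L=\log n$, so that $s\le\en$. Condition on Step 1 and apply Lemma \ref{fit} to $\hat\Phi$. For $0\le i\le r$,
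\[
\hat w_i^\top\hat\Phi=\lambda_0+e_i+e_i',\qquad e_i=\varphi^\top\zeta_i,\qquad e_i'=\varphi^\top\zeta_i'+\lambda_{\hat\Phi}-\lambda_0 .
\]
The pairs $(e_i,e_i')$ are conditionally independent, and
\[
\|e_i\|\prec\sqrt{(K+L)/n},\qquad\|e_i'\|\prec\en,\qquad\|e_i\|_\infty+\|e_i'\|_\infty\prec\sqrt n.
\]
The function $\Psi$ is bounded and Lipschitz, and $\Psi(\lambda_0,\dots,\lambda_0)=g_0$. Hence $D=\tilde g-g_0$ satisfies
\begin{equation}\label{D}
\|D\|_\infty\lesssim1,\qquad\|D\|\prec\sqrt{K/n}+\en\le\kappa+\en.
\end{equation}

Write $e=(e_0,\dots,e_r)$, define $e'$ similarly, and let
\[
Q(e)=\sum_{l=1}^r\frac{(-1)^{l-1}}{l\lambda_0^l}\Av e_{i_1}\cdots e_{i_l}.
\]
On a ball of fixed radius, the map $e\mapsto\Psi(\lambda_0\mathbf 1+e)-g_0$ is smooth with uniformly bounded derivatives. By Lemma \ref{taylor}, $Q$ is its Taylor polynomial of order $r$ at zero. The two functions therefore differ by $O(|e|^{r+1})$, and their gradients by $O(|e|^r)$. Consequently, wherever $|e|$ is below a small constant,
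\begin{equation}\label{point}
|D-Q(e)-\nabla Q(e)^\top e'|\lesssim|e|^{r+1}+|e|^r|e'|+|e'|^2 .
\end{equation}
For small $|e'|$ this is Taylor's formula. For other $e'$ it follows from the boundedness of $\Psi$.

By Lemma \ref{fit}(a), $e(u)\prec\kappa$ at each fixed $u$. Given $q$, Fubini's theorem and Markov's inequality yield a $c_q$ such that the set $\mathcal B=\{u:|e(u)|>c_q\kappa\}$ has $\rho(\mathcal B)\le n^{-r-3}$ with probability at least $1-c_qn^{-q}$. The function $D$ and all products of at most $r$ factors $e_i,e_i'$ have sup-norm $\prec n^{r/2}$. So $\mathcal B$ contributes $O(1/n)$ to their $L^1$ and $L^2$ norms. It follows that the left side of (\ref{point}) has $\rho$-integral $\prec\kappa s+\en^2$.

The linear part of $Q(e)+\nabla Q(e)^\top e'$ is $(r\lambda_0)^{-1}\sum_{i=1}^r(e_i+e_i')$. Every other term has the form $a\,e_j\Pi$. Here $a$ is a bounded deterministic function, and $\Pi$ is a nonempty product of factors from fits other than $j$, at most one of them primed. Thus $\|\Pi\|\prec\kappa+\en$. Conditioning on $\Pi$ and using Lemma \ref{fit}(a) gives
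\[
\mu(ha\,e_j\Pi)=\mu(ha\Pi\varphi)^\top\zeta_j\prec s(\kappa+\en).
\]
Apply Lemma \ref{fit}(c) to the linear part, and let $\Lambda_i$ belong to fit $i$. We obtain
\begin{equation}\label{step2}
\mu(hD)-\frac1r\sum_{i=1}^r\Lambda_i(h)\prec\en^2+\en\omega(h)+\kappa s .
\end{equation}

Step 3 needs one more property of $D$. If $F:\cU\to\mathbb R^m$ is fixed and $\|v^\top F\|\lesssim|v|$ for all $v$, then
\begin{equation}\label{white}
\mu(FD)\prec\sqrt{m/n}+\en .
\end{equation}
Indeed, the Lipschitz property of $\Psi$ and the bounds above give $\|D-Q(e)\|\prec\en$. Each monomial of $Q(e)$ is $a\,e_j\Pi$, where $\Pi$ is now a possibly empty product of unprimed factors. Replacing $\Pi$ by $\Pi I(|\Pi|\le1)$ changes the monomial only on $\mathcal B$. After this replacement, its contribution to $\mu(FD)$ is $G\zeta_j$, where $G=\mu\{a\Pi I(|\Pi|\le1)F\varphi^\top\}$. This matrix is independent of $\zeta_j$ and has $|G|\lesssim1$. Lemma \ref{fit}(a) now gives (\ref{white}).

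\paragraph{Compression.}
Use the notation of Lemma \ref{fit} for $\bar\Phi$ and $\nu=\mu$, and write $\bar\varphi$ for $\varphi$. By linearity,
\[
\hat g=\hat f+\bar\Phi^\top M\mu_{r+1}(D\bar\Phi),
\]
where $\hat f$ is the estimator of case (II) with $f=g_0$. Lemma \ref{fit} gives $\|\hat f-g_0\|\prec\sqrt{\bar K/n}+\bar\varepsilon_n$. By (\ref{conc}), (\ref{D}) and (\ref{white}), the second summand has norm
\[
\prec|(\mu_{r+1}-\mu)(D\bar\varphi)|+|\mu(D\bar\varphi)|\prec\sqrt{\bar K/n}+\en .
\]
Deterministically $|M|\le(r+1)R^r$, so $\|\hat g\|_\infty\lesssim n^{r+1}$. Taking $q=2r+3$ therefore turns these bounds and (\ref{D}) into bounds on second moments. Averaging over the shifts proves Theorem \ref{err}.

Let $\hat h=\bar\Phi^\top M\mu(h\bar\Phi)$, the estimator of case (III) with $f=h$. Since $M$ is symmetric,
\[
\mu\{h(\hat g-g_0)\}-\mu(hD)=\mu\{h(\hat f-g_0)\}+(\mu_{r+1}-\mu)(\hat hD)+\mu\{(\hat h-h)D\}.
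\]
Here $\hat h$, $D$ and batch $r+1$ are independent. Lemma \ref{fit} gives $\|\hat h\|_\infty\prec\sqrt R$ and $\hat h-h=\bar\varphi^\top\zeta+h'$, where $\zeta$ satisfies (a) and $\|h'\|\prec\bar\omega(h)+s$. In particular, $\|\hat hD\|\lesssim\|D\|+\|\hat h-h\|\prec\kappa+\en+\bar\omega(h)$. By (\ref{conc}), Lemma \ref{fit}(a) and (\ref{white}), respectively,
\begin{gather*}
(\mu_{r+1}-\mu)(\hat hD)\prec s\{\kappa+\en+\bar\omega(h)\},\\
\mu(D\bar\varphi)^\top\zeta\prec s(\kappa+\en),\qquad\mu(h'D)\prec\en\{\bar\omega(h)+s\}.
\end{gather*}
Put $\bar\Lambda(h)=\mu_{r+1}(hg_0)-r^{-1}\sum_{j=1}^r\mu_j(hg_0)$. Applying Lemma \ref{fit}(c) to $\hat f$, we conclude that
\begin{equation}\label{step3}
\mu\{h(\hat g-g_0)\}-\mu(hD)-\bar\Lambda(h)\prec\en^2+\bar\varepsilon_n\bar\omega(h)+\kappa s .
\end{equation}

\paragraph{Averaging.}
Over the $V$ shifts, each batch takes each role exactly once. Hence each $\Lambda_i(h)$ averages to $\Pn\psi(g_0;Z)[h]$, and $\bar\Lambda(h)$ averages to zero. Since $\kappa s=\sqrt R(\log n)/n$, Theorem \ref{rem} follows from (\ref{step2}) and (\ref{step3}).\qed

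\section{Proofs of the Upper Bounds for Smooth Classes}

\begin{proof}[Proof of Lemma \ref{feat}]
The functions $\chi_{ji}(z)=\prod_l(1-|2^jz_l-i_l|)_+$ form a partition of unity for each $j$. Let $t_{ji}$ be the Taylor polynomial of $f$ of degree $\lfloor\varsigma\rfloor$ at $2^{-j}i$, and put $f_j=\sum_i\chi_{ji}t_{ji}$. Then $\|f-f_J\|_\infty\lesssim2^{-J\varsigma}\asymp K^{-\varsigma/k}$. Since $\chi_{j-1,i'}=\sum_i\chi_{j-1,i'}(2^{-j}i)\chi_{ji}$,
\[
f_j-f_{j-1}=\sum_i\chi_{ji}\sum_{i'}\chi_{j-1,i'}(2^{-j}i)\,(t_{ji}-t_{j-1,i'}).
\]
The inner sum is a polynomial that is $O(2^{-j\varsigma})$ on a cube of side $2^{-j}$ with a corner at $2^{-j}i$. Its coefficients in the variable $2^jz-i$ are therefore $O(2^{-j\varsigma})$. So $f_J$ is a combination of the functions (\ref{basis}) with bounded coefficients, whose squares sum to
\[
\lesssim\sum_{j\le J}2^{j(k-2\varsigma)}\lesssim(1+K^{1-2\varsigma/k})\log n .
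\]

Clipping $2^jz_l-i_l$ to $[-1,1]$ does not change (\ref{basis}). Each of these functions is thus a product of boundedly many piecewise linear factors with values in $[-1,1]$. By Proposition 3 of Yarotsky (2017), multiplication on a bounded square is approximated within $\eta$ by a ReLU network of size $O(\log(1/\eta))$. Accuracy $n^{-2}$ therefore needs depth $O(\log n)$, and it changes $f_J$ by $O(1/n)$. At each point only $O(\log n)$ of the functions (\ref{basis}) are nonzero, so the vector of approximations has squared norm $O(\log n)$. Rescaling and using $K\log^2n\le R$ completes the proof.
\end{proof}

Below we use the fact that $f\mapsto e^f$ maps a H\"older ball into a H\"older ball of the same smoothness.

\begin{proof}[Proof of Theorem \ref{main}, (ii) implies (i)]
Since $v_n\to0$, the last condition in (ii) forces $\alpha+\beta>d/2$. Let $l_n=\min\{\log n,\,v_nn^{1-d/(2\alpha+2\beta)}\}$, which tends to infinity, and take
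\[
\bar K\asymp\max\{n^{d/(2\alpha+d)},\,l_nn^{d/(2\alpha+2\beta)}\},\qquad K\asymp\max\{\bar K,\,n^{d/(4\alpha)}\log n\}.
\]
As $\alpha>d/4$, there is a $\delta\in(0,1/3)$ for which $K$ and $K^{2\alpha/d}$ are $O(n^{1-2\delta})$. Take $R=n^{1-\delta}/\log n$, $\bar\alpha=\max(\alpha,\beta)$, $\Theta=\{\Phi_K\}$ and $\bar\Phi=\Phi_{\bar K}$. Then (C2) holds for large $n$. Uniformly over the laws and weights, Lemma \ref{feat} gives
\[
\en^2\lesssim K^{-2\alpha/d}=o(n^{-1/2}),\qquad\bar\varepsilon_n^2\lesssim\bar K^{-2\alpha/d},\qquad\bar\omega^2(h)\lesssim\bar K^{-2\beta/d}+n^{\delta-1}\log^3n .
\]
We have $\bar K^{-2(\alpha+\beta)/d}=o(1/n)$ and $\bar K^{-2\alpha/d}\lesssim n^{-1/3}$. Hence $\bar\varepsilon_n\bar\omega(h)=o(n^{-1/2})$, and Theorem \ref{rem} gives (\ref{exp}). By Theorem \ref{err}, the risk is $\lesssim\bar K^{-2\alpha/d}+\bar K/n\lesssim\bar K/n\lesssim v_n$.
\end{proof}

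\begin{proof}[Proof of Theorem \ref{index}(i)]
Put $a=\max(2,k/\alpha)$ and $b=\gamma/\min(\alpha,1)$. Let $\epsilon=n^{-1/4-\eta}$, where $\eta>0$ is so small that $(a+b)(1/4+\eta)<1$. Take $K\asymp\epsilon^{-k/\alpha}$ and $R\asymp\epsilon^{-a}\log^2n$, with $R\ge K\log^2n$. For weights $h_1,\dots,h_m$, let $\Theta$ consist of the maps
\[
2^{-1/2}\big(\Phi_K\circ\phi,\ (R/m)^{1/2}h_1,\dots,(R/m)^{1/2}h_m\big),
\]
where $\phi$ runs through an $\epsilon^{1/\min(\alpha,1)}$-net of $\mathcal M$. Then $H\lesssim\epsilon^{-b}\log^cn=o(\sqrt n)$, and (C2) holds for some $\delta$; the map $\bar\Phi$ plays no role. The function $e^f$ is H\"older continuous of order $\min(\alpha,1)$, so Lemma \ref{feat} gives $\min_\Phi A_\Phi(\lambda_0)\lesssim\epsilon^2$. Also $\omega^2(h_i)\le2m/R\lesssim\epsilon^2$. Thus $\en^2+\omega^2(h_i)=o(n^{-1/2})$, and Theorems \ref{err} and \ref{rem} apply.
\end{proof}

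\begin{proof}[Proof of Corollary \ref{test}]
Each summand of $T_W$ equals $\mu(WD)+\mu_{j(v)}\{W(g_0-g^*)\}+(\mu_{j(v)}-\mu)(WD)$, with $D=\tilde g^{(v)}-g_0$. The last term is conditionally centred with variance $\lesssim\|D\|^2/n=o_p(1/n)$. Average over $v$ and use (\ref{exp}).
\end{proof}

\section{Proofs of the Lower Bounds}

Let $X$ be uniform and $C\equiv1$. Write $u=(t,x)=(z,y)$, where $z$ holds the first $k$ coordinates, so that $z_1=t$. For Theorem \ref{main}, take $k=d$.

\paragraph{The alternatives.}
Let $\ell\to0$ and $\bar\ell=N\ell\to0$, where $N=1$ if $k=d$ and $N\to\infty$ otherwise. Let $\epsilon=\epsilon_0\ell^\alpha$ for a small constant $\epsilon_0$. Fix a nonzero smooth $\chi$ supported in $(1/3,2/3)^k$. Define
\[
b_*(z)=\epsilon\ell\,\chi(z/\bar\ell)\cos(\pi z_1/\ell),\qquad b_\sigma(z)=\sum_i\sigma_ib_*(z-\bar\ell i),\qquad a_\sigma=b_\sigma-\partial_1b_\sigma .
\]
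The sum runs over the integer vectors $i$ with $\bar\ell(i+[0,1]^k)\subset[0,1]^k$, and the $\sigma_i$ are independent uniform signs. Let $f_\sigma=\log\{1-\partial_1b_\sigma/(1+b_\sigma)\}$. Derivatives of $a_\sigma$ and $f_\sigma$ of order $j$ are $O(\epsilon\ell^{-j})$, so their H\"older norms of any order $\varsigma$ are $O(\epsilon\ell^{-\varsigma})$. Both functions equal $-\partial_1b_\sigma+o(\epsilon)$ uniformly, and $\int(\partial_1b_\sigma)^2\asymp\epsilon^2$.

Given a function $m$ with $0\le m(y)\le\bar\ell/3$, let $g,a,b$ denote $f_\sigma,a_\sigma,b_\sigma$ evaluated at $(z_1+m(y),z_2,\dots,z_k)$. If $k=d$, take $m=0$. For small $\epsilon_0$, the function $g$ belongs to the class under study, provided that $m\in\cC^\varsigma_{d-k}(1)$ when $k<d$. Each shifted bump stays inside its own cube, so $b$ vanishes at $t=0$ and $t=1$.

The survival function with log hazard $g$ is therefore $e^{-t}(1+b)$. Its law $P_g$ has likelihood ratio $1+\Delta a(Y,X)$ with respect to the law $P_0$ with $g=0$, and its event measure is $d\mu_g=(1+a)e^{-t}du$. The norms $\|\cdot\|$ of all these laws are uniformly equivalent to the Lebesgue $L^2$ norm, which we use from now on.

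\begin{proof}[Proof of Theorem \ref{index}(ii) and of the necessity of $\alpha>d/4$]
Take $\ell=n^{-1/(4\alpha)}$, so that $\epsilon^2=\epsilon_0^2n^{-1/2}$. If $k=d$ and $4\alpha\le d$, put $H_0=1$.

If $k<d$ and $4\alpha<k+\gamma$, let $N=n^\eta$, with $\eta>0$ so small that $\bar\ell\to0$ and $n\bar\ell^k\ell^\gamma\le1$. Fix an integer $q$ with $N^{2q}\ge\ell^{-\gamma}$. Partition $[0,1]^{d-k}$ into $H_0\asymp\ell^{-\gamma}$ equal cubes, of side at least $c_1\ell^{1/\varsigma}$. For cube $j$, let $\phi_j$ be a rescaled copy of a fixed smooth function with values in $[0,1]$. It equals one on the cube and vanishes outside the concentric cube of three times the side. Put
\[
m=\ell\sum_j\omega_j\phi_j,\qquad\omega_j\text{ independent Binomial}(q,1/2),\text{ independent of }\sigma.
\]
For large $c_1$ and $n$, we have $m\in\cC_{d-k}^\varsigma(1)$ and $0\le m\le\bar\ell/3$. In both cases $n\bar\ell^k\lesssim H_0$.

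We first show that the mixture cannot be told apart from $P_0$ with $2n$ observations. Let $(\sigma',m')$ be an independent copy of $(\sigma,m)$. Put $a_*=b_*-\partial_1b_*$ and
\[
J=\int a_*(z_1+m(y),z_2,\dots,z_k)\,a_*(z_1+m'(y),z_2,\dots,z_k)\,e^{-z_1}\,dz\,dy.
\]
Bumps in different cubes have disjoint supports. So the likelihood ratio $\mathcal L$ of the mixture satisfies
\begin{equation}\label{chi}
E_0\mathcal L^2=E\Big(1+J\sum_i\sigma_i\sigma_i'e^{-\bar\ell i_1}\Big)^{2n}\le E\exp(2n^2\bar\ell^{-k}J^2).
\end{equation}

Suppose that $k<d$. The function $a_*/\epsilon$ is a combination of $\cos(\pi z_1/\ell)$ and $\sin(\pi z_1/\ell)$. Its coefficients are smooth functions of $z/\bar\ell$ with bounded derivatives. A shift of $z_1$ by $\ell\omega_j$ multiplies both trigonometric factors by $(-1)^{\omega_j}$. Averaging over $\omega_j$ thus takes a $q$th difference of the coefficients with step $1/N$, which is $O(N^{-q})$. For $y$ in cube $j$, the value $m(y)$ is $\ell\omega_j$ plus an independent term. Hence
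\[
|E(J\mid m')|\lesssim\epsilon^2\bar\ell^kN^{-q}\lesssim\epsilon^2\bar\ell^kH_0^{-1/2}.
\]
Changing one $\omega_j$ changes $J$ by $O(\epsilon^2\bar\ell^k/H_0)$. The bounded differences inequality then shows that $J\sqrt{H_0}/(\epsilon^2\bar\ell^k)$ has sub-Gaussian tails, with constants free of $n$ and $\epsilon_0$. If $k=d$, this quantity is simply bounded. The exponent in (\ref{chi}) is its square times $2\epsilon_0^4n\bar\ell^k/H_0$. So $E_0\mathcal L^2\le2$ for small $\epsilon_0$.

Now suppose that $\check g$ is consistent and satisfies (\ref{exp}) for $h\equiv1$, both uniformly. Let $\Pn'$ be the empirical measure of a second sample, and put
\[
S=\Pn'\{\Delta\check g(Y,X)\}-\Pn(\Delta-Y).
\]
Under $P_0$ and uniformly under the alternatives, $\|\check g\|=o_p(1)$ and $\|e^g-1\|_\infty\to0$. Chebyshev's inequality therefore gives
\begin{align*}
\Pn'(\Delta\check g)&=\mu_g(\check g)+o_p(n^{-1/2}),\\
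\Pn\psi(g;Z)[1]&=\Pn(\Delta-Y)-\rho_g(e^g-1)+o_p(n^{-1/2}).
\end{align*}
Together with (\ref{exp}), these yield $S=\rho_g(ge^g-e^g+1)+o_p(n^{-1/2})$. The leading term is zero under $P_0$ and at least $c\epsilon^2$ under every alternative. Thus $\mathcal E=\{S>c\epsilon^2/2\}$ has probability tending to zero under $P_0$ and to one under the mixture. This contradicts $E_0(\mathcal LI_{\mathcal E})\le\{2P_0(\mathcal E)\}^{1/2}$.
\end{proof}

The two rate conditions follow from one further lemma.

\begin{lemma}\label{price}
Let $k=d$. There is a $c_*>0$ with the following property. If $\ell\to0$ and $n\epsilon^2\to\infty$, then no estimator satisfies, uniformly in $\sigma$ and along any subsequence, all of
\[
\|\check g\|=o_p(1),\qquad\mu_g\{a(\check g-g)\}=o_p(\epsilon^2),\qquad P_g(n\ell^d\|\check g\|^2\le c_*)\ge3/4 .
\]
\end{lemma}

\begin{proof}
We have $\mu_g(ag)\ge2c\epsilon^2$ for some $c>0$, and $|\mu_g(a\check g)-\int a\check ge^{-t}du|\lesssim\epsilon^2\|\check g\|$. If all three statements hold, then the event
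\[
\mathcal E=\Big\{\int a_\sigma\check ge^{-t}du\ge c\epsilon^2,\quad n\ell^d\|\check g\|^2\le c_*\Big\}
\]
eventually has probability at least $1/2$ under the joint law $\mathbf P$ of $\sigma$ and the data.

Let $\mathbf Q$ be the law under which the data come from $P_0$, independently of $\sigma$. The integral in $\mathcal E$ is $\sum_i\sigma_i\gamma_i$, where the $\gamma_i$ depend only on $\check g$ and $\sum_i\gamma_i^2\lesssim\epsilon^2\ell^d\|\check g\|^2$. Hoeffding's inequality gives $\mathbf Q(\mathcal E)\le\exp(-c'n\epsilon^2/c_*)$. On the other hand, ${\rm KL}(\mathbf P,\mathbf Q)\le n\max_\sigma\|a_\sigma\|^2\lesssim n\epsilon^2$. For small $c_*$, this contradicts the data processing bound $\mathbf P(\mathcal E)\log\{1/\mathbf Q(\mathcal E)\}\le{\rm KL}(\mathbf P,\mathbf Q)+\log2$.
\end{proof}

\begin{proof}[Completion of the proof of Theorem \ref{main}]
Assume (i). We have already shown that $\alpha>d/4$. Since $v_n\to0$, the first statement in Lemma \ref{price} holds. Let $\eta>0$ be a small constant. Both choices of $\ell$ below satisfy $\ell\to0$ and $n\epsilon^2\to\infty$.

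Suppose that $v_n=o(n^{-2\alpha/(2\alpha+d)})$ along a subsequence. Define $\ell$ by $n\ell^{2\alpha+d}=\eta$. Then $\|\check g-g\|=o_p(\epsilon)$, which gives the second statement. With probability tending to one, $n\ell^d\|\check g\|^2\lesssim n\ell^d\epsilon^2\lesssim\eta$. For small $\eta$ this gives the third statement, contradicting the lemma.

It remains to prove the last condition in (ii). If $\beta>d/2$, it follows from the one just proved. So let $\beta\le d/2$, and suppose that $v_n=O(n^{d/(2\alpha+2\beta)-1})$ along a subsequence. Define $\ell$ by $\ell^{\alpha+\beta}=\eta n^{-1/2}$. For small $\epsilon_0$, the weight $h=\ell^{\beta-\alpha}a_\sigma$ lies in $\cC_d^\beta(1)$. Since $\|h\|_\infty\to0$, we have $\Pn\psi(g;Z)[h]=o_p(n^{-1/2})$. The uniform expansion (\ref{exp}) then gives
\[
\mu_g\{a(\check g-g)\}=o_p(\ell^{\alpha-\beta}n^{-1/2})=o_p(\epsilon^2).
\]
Finally, with probability at least $3/4$,
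\[
n\ell^d\|\check g\|^2\lesssim n\ell^dv_n+n\ell^{2\alpha+d}\lesssim\eta^{d/(\alpha+\beta)}+\eta^2,
\]
where we used $d\ge2\beta$, and the constants do not depend on $\eta$. For small $\eta$ this again contradicts Lemma \ref{price}.
\end{proof}

\vspace{.1in}
\noindent{\large\bf References}
\begin{description}
\item Baraud, Y., Huet, S. and Laurent, B. (2003). Adaptive tests of linear hypotheses by model selection. {\it The Annals of Statistics} {\bf 31}, 225--251.
\item Ben Arie, A. and Gorfine, M. (2025). FLEXI-Haz: Semiparametric deep survival inference beyond proportional hazards. arXiv:2512.10570.
\item Bickel, P. J. and Ritov, Y. (1988). Estimating integrated squared density derivatives: sharp best order of convergence estimates. {\it Sankhy\=a A} {\bf 50}, 381--393.
\item Bickel, P. J. and Ritov, Y. (2003). Nonparametric estimators which can be ``plugged-in''. {\it The Annals of Statistics} {\bf 31}, 1033--1053.
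\item Birg\'e, L. and Massart, P. (1995). Estimation of integral functionals of a density. {\it The Annals of Statistics} {\bf 23}, 11--29.
\item Bousquet, O. (2002). A Bennett concentration inequality and its application to suprema of empirical processes. {\it Comptes Rendus Math\'ematique} {\bf 334}, 495--500.
\item Chang, W. and Kuchibhotla, A. K. (2026). Sharp debiasing for smooth functional estimation in Banach spaces. arXiv:2604.01470.
\item Comte, F., Ga\"iffas, S. and Guilloux, A. (2011). Adaptive estimation of the conditional intensity of marker-dependent counting processes. {\it Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques} {\bf 47}, 1171--1196.
\item Cox, D. R. (1972). Regression models and life-tables. {\it Journal of the Royal Statistical Society: Series B} {\bf 34}, 187--220.
\item Ghosal, S., Meng, X. and Li, Y. (2026). Beyond consistency: Inference for the relative risk functional in deep nonparametric Cox models. arXiv:2603.23835.
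\item {\it Higher-order deep debiasing for nonlinear functionals of regression} (2026). Preprint, arXiv:2612.28523.
\item Ingster, Yu. I. and Suslina, I. A. (2003). {\it Nonparametric Goodness-of-Fit Testing under Gaussian Models.} Springer, New York.
\item Koltchinskii, V. and Li, M. (2023). Functional estimation in high-dimensional and infinite-dimensional models. arXiv:2310.16129.
\item Liu, L., Mukherjee, R., Newey, W. K. and Robins, J. M. (2017). Semiparametric efficient empirical higher order influence function estimators. arXiv:1705.07577.
\item Ou, W. and B\"olcskei, H. (2024). Covering numbers for deep ReLU networks with applications to function approximation and nonparametric regression. arXiv:2410.06378.
\item Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. arXiv:0805.3040.
\item Su, W., Liu, K.-Y., Yin, G., Huang, J. and Zhao, X. (2024). Deep nonparametric inference for conditional hazard function. arXiv:2410.18021.
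\item Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. {\it Foundations of Computational Mathematics} {\bf 12}, 389--434.
\item Yan, S., Chen, Z. and Yao, F. (2025). Semiparametric M-estimation with overparameterized neural networks. arXiv:2504.19089.
\item Yarotsky, D. (2017). Error bounds for approximations with deep ReLU networks. {\it Neural Networks} {\bf 94}, 103--114.
\item Zhang, Y., Liu, L. and Zhang, Z. (2026). Higher-order debiased estimators for general treatment models. arXiv:2606.01706.
\item Zhong, Q., Mueller, J. W. and Wang, J.-L. (2022). Deep learning for the partially linear Cox model. {\it The Annals of Statistics} {\bf 50}, 1348--1375.
\end{description}

\end{document}
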